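\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\LP}{\mathcal{P}}
\newcommand{\GNS}{\mathcal{G}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\shr}{shr}

\title{Optimal Cut-Based Guarantees for Linear Coding\\ in Acyclic Two-Unicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear network coding for two unicast sessions on directed acyclic graphs with rational link capacities. We treat both the general setting and the two-unicast-Z setting, in which one destination knows the other message. We obtain three results.
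\begin{enumerate}
\item We give a linear program, solvable in polynomial time, that divides each link into at most nine classes. Random vector linear codes that respect the classes approach every point of its rate region.
\item We prove a matching converse for linear codes over all finite fields and of all block lengths. If lower bounds on the edge cuts of a network guarantee a rate pair to linear coding, then they guarantee it to our program. In particular, the program attains the largest fraction of the generalized network sharing (GNS) outer bound that linear coding can attain on all networks.
\item We show that this fraction is at least $11/18$, and at least $2/3$ for two-unicast-Z networks, whereas time sharing gives $1/2$. It is at most $1/\sqrt2$; we do not determine its exact value. For the Grank objective of Zeng, Cadambe and M\'edard, the worst-case ratio to the GNS cut is exactly $1/\sqrt2$.
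\end{enumerate}
\end{abstract}

\section{Introduction}
For a multicast session, cuts determine the capacity, and a random linear code attains it \cite{ACLY,KM}. Both statements fail once there are two unicast sessions. A random code makes the interference as large as the network permits, and a good code has to keep it small.

Zeng, Cadambe and M\'edard \cite{ZCM15} proposed an efficient heuristic for doing so in two-unicast-Z networks. It greedily maximizes a rank expression, the \emph{Grank}, which is bounded above by the generalized network sharing (GNS) cut. They asked whether that bound is loose, and they called for a linear programming formulation to replace the greedy search.

This paper gives such a formulation, for general two-unicast networks as well. It also shows that, among linear coding schemes, none has a better guarantee in terms of cuts, however much computation it uses.

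\subsection{Related Work}
\textbf{Exact results and their limits:} With integer capacities, the rate pair $(1,1)$ is feasible exactly when the cuts allow it \cite{WS,KATW}. At general rates the two-unicast problem is as hard as the general multiple-unicast problem, and the GNS bound is not tight \cite{KATW}. Fahim and Cadambe \cite{FC} showed that in two-unicast-Z networks, too, the bound is not tight and linear codes are insufficient. What remains is the quantitative question of how much of the bound can always be achieved. Time sharing achieves one half, and we know of no published guarantee that is larger.

\textbf{Random coding with precoding:} A fixed linear code turns the network into a deterministic interference channel with a known capacity region \cite{EC,XZGH}. Achievable regions based on cut values, precoding and edge deletion appear in \cite{EF,HR,XZGH,ZCM12}. A linear program that packs butterflies appears in \cite{Traskov}. Our program optimizes the subnetwork on which the random code runs.

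\textbf{Flows and cuts:} The GNS cut of a two-unicast-Z network is a \emph{linear $3$-cut}. B\'erczi, Chandrasekaran, Kir\'aly and Madan \cite{BCKM} proved that the flow-cut gap of that problem is $\sqrt2$. We use their theorem, and our corner cuts in Section~\ref{sec:fraction} are in the spirit of their rounding. A flow-cut gap does not by itself limit coding, since codes can outperform flows.

\textbf{Converse techniques:} For undirected networks with many sessions, Cao \cite{Cao} bounds linear codes by attaching matrices to the vertices and charging each edge the rank of a difference. We use this idea in Section~\ref{sec:converse}. We combine it with Wong sequences from the theory of noncommutative rank \cite{FR,IQS}, stopped early as in \cite{BJP}. The plan of converting every instance of a relaxation into a matching obstruction is familiar from hardness of approximation \cite{Rag}. Our converse concerns the existence of codes and needs no complexity assumption.

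\subsection{Contributions}
All networks are acyclic and have rational capacities.
\begin{enumerate}
\item In Section~\ref{sec:algorithm} we define a rate region $\LP(\N)$ by a linear program and show that random linear codes achieve it (Theorem~\ref{thm:algorithm}).
\item In Section~\ref{sec:converse} we prove the main result (Theorem~\ref{thm:converse}). From any network $\N$ we build a network whose cuts are almost as large, and whose linear coding region, over all finite fields at once, is almost contained in $\LP(\N)$. The program and linear coding as a whole therefore have the same cut-based guarantees (Corollary~\ref{cor:same}).
\item In Section~\ref{sec:fraction} we bound the guarantee (Theorem~\ref{thm:fraction}). The program achieves $11/18$ of the GNS region, and hence of the Shannon capacity region. In the Z setting it achieves $2/3$. We also prove a max-Grank min-cut theorem with the sharp constant $\sqrt2$.
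\end{enumerate}
Our converse does not cover nonlinear codes. It is also a worst-case statement: on a particular network, a linear code may beat the program.

\section{Intuition Behind the Algorithm}
\subsection{A Single Source and Destination}
Suppose that we want the transfer matrix between an interfering source and a destination to have small rank. We can force all signal paths through a narrow cut, or we can make different paths cancel.

These two mechanisms react differently when every local coefficient is tensored with its own invertible matrix, an operation that we call a \emph{twist}. A cut survives every twist, while a cancellation generally does not. Lemma~\ref{lem:wong} shows that if the rank per dimension survives one particular twist, then it is nearly explained by a cut, after a change of basis on each link.

Our algorithm optimizes over all such cuts. Our converse builds networks in which every code survives the twist.

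\subsection{Two-Unicast-Z Networks}
Consider a network with three unit edges $p,m,q$, all other connections having large capacity. Source $s_2$ feeds $p$, and both $s_1$ and $p$ feed $m$. Both $p$ and $m$ feed $q$. Destination $t_1$ reads $q$, and destination $t_2$, which knows the first message, reads $m$.

Routing and plain random coding each give sum rate $1$. Cancellation at the tail of $q$ gives $2$.

Our program reserves half of $m$ and half of $q$ for signals that $s_2$ never touches, and it codes randomly on the remaining capacity. All interference at $t_1$ then passes through half of $q$. Source $s_2$ can null it by precoding, which gives the rates $(1,1/2)$. The converse produces a network with essentially the same cuts in which linear codes cannot do noticeably better than this sum rate of $3/2$.

\section{System Model}
A \emph{network} $\N$ is a finite directed acyclic graph with edge set $\E$, positive rational capacities $c_e$, and four distinct terminals. Parallel edges are allowed. The sources $s_1,s_2$ have no incoming edges, and the destinations $t_1,t_2$ have no outgoing edges. We put $C=\sum_e c_e$, and we call $(e,e')$ \emph{consecutive} if the head of $e$ is the tail of $e'$.

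Destination $t_i$ wants the message of $s_i$. In the \emph{Z model}, $t_2$ also knows the message of $s_1$; in the \emph{general model} it does not. Statements apply to both models unless we say otherwise.

\subsection*{Linear Network Coding}
A \emph{code} of block length $n$ over a finite field $\F$ gives each edge a vector space $V_e$ of dimension at most $nc_e$. It gives each consecutive pair a linear map $F_{ee'}:V_e\to V_{e'}$. Vectors are rows, and maps act on the right. Let $H_{ij}$ be the transfer matrix from the edges leaving $s_i$ to the edges entering $t_j$.

If linear encoders and decoders can convey $k_1$ and $k_2$ message symbols, the code achieves $(k_1/n,k_2/n)$. We write $\Lin(\N)$ for the closure of the set of these pairs, over all $\F$ and $n$.

For $\{i,j\}=\{1,2\}$, define
\[
a_i=\rk H_{ii},\qquad b_i=\rk H_{ij},\qquad
x_i=\rk\begin{bmatrix}H_{i1}&H_{i2}\end{bmatrix},\qquad
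y_i=\rk\begin{bmatrix}H_{1i}\\H_{2i}\end{bmatrix},
\]
\[
\theta_1=\rk\begin{bmatrix}H_{11}&H_{12}\\H_{21}&0\end{bmatrix},\qquad
\theta_2=\rk\begin{bmatrix}0&H_{12}\\H_{21}&H_{22}\end{bmatrix}.
\]
Consider the inequalities
\begin{equation}\label{eq:region}
\begin{gathered}
R_1\le a_1,\qquad R_2\le a_2,\qquad R_1+R_2\le x_2+y_1-b_2,\\
R_1+R_2\le x_1+y_2-b_1,\qquad R_1+R_2\le\theta_1+\theta_2-b_1-b_2,\\
2R_1+R_2\le x_1+y_1+\theta_2-b_1-b_2,\\
R_1+2R_2\le x_2+y_2+\theta_1-b_1-b_2.
\end{gathered}
\end{equation}
In the Z model, \eqref{eq:region} means only the three inequalities of the first line. The expression $x_2+y_1-b_2$ is the Grank of \cite{ZCM15}.

\begin{fact}[\cite{EC}; in this linear form \cite{XZGH,ZCM12}]\label{fact:channel}
The message lengths $(k_1,k_2)$ that a code can convey satisfy \eqref{eq:region}. Conversely, over a large enough field, any nonnegative integers satisfying \eqref{eq:region} are conveyed with high probability by rate splitting and random linear precoding.
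\end{fact}

\subsection*{Cuts}
For $D\subseteq\{11,12,21,22\}$, let $\mc_D(\N)$ be the least capacity of an edge set that meets all $s_i$--$t_j$ paths with $ij\in D$. Put $g(\N)=\mc_{\{11,22,21\}}(\N)$. The \emph{GNS region} $\GNS(\N)$ consists of the nonnegative pairs with
\[
R_1\le\mc_{\{11\}},\qquad R_2\le\mc_{\{22\}},\qquad R_1+R_2\le g,
\]
and, in the general model, also $R_1+R_2\le\mc_{\{11,22,12\}}$. It contains the Shannon capacity region \cite{KATW}.

\section{A Linear Programming Based Coding Algorithm}\label{sec:algorithm}
\subsection{Preliminaries}
A \emph{system} is a finite acyclic graph with a vector space $V_\nu$ and subspaces $S_\nu,T_\nu\subseteq V_\nu$ at each node, and a linear map $F_{\mu\nu}$ on each arc. Inputs $\sigma_\nu\in S_\nu$ produce signals
\[
v_\nu=\sigma_\nu+\sum_\mu v_\mu F_{\mu\nu}
\]
and outputs $v_\nu\bmod T_\nu$. Let $H$ be the map from inputs to outputs, and put $s=\sum_\nu\dim S_\nu$.

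A \emph{subspace cut} is a choice of subspaces $U_\nu^-\subseteq U_\nu^+\subseteq V_\nu$ such that
\[
S_\nu\subseteq U_\nu^+,\qquad U_\nu^-\subseteq T_\nu,\qquad U_\mu^-F_{\mu\nu}\subseteq U_\nu^+.
\]
Its \emph{value} is $\sum_\nu\dim(U_\nu^+/U_\nu^-)$.

Define $A:\bigoplus_\nu(V_\nu\oplus S_\nu)\to\bigoplus_\nu(V_\nu\oplus V_\nu/T_\nu)$ by
\[
(v,\sigma)A=\Bigl(\sigma_\nu+\sum_\mu v_\mu F_{\mu\nu}-v_\nu,\ \ v_\nu\bmod T_\nu\Bigr)_\nu .
\]
Then $\dim\ker A=s-\rk H$. The map $A$ is a sum of \emph{blocks} $B$, one for each arc and three for each node. Each block reads one summand of the domain and writes to one summand of the codomain. For a subspace $U$ of the domain, put
\[
\shr(U)=\dim U-\dim\sum_B UB.
\]

\begin{lemma}\label{lem:cuts}
(i) The rank of $H$ is at most the value of any subspace cut.

(ii) For every subspace $U$ of the domain of $A$, there is a subspace cut of value at most $s-\shr(U)$.
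\end{lemma}
The proof is in Appendix~\ref{app:cuts}.

A \emph{twist} $M$ assigns an invertible $q\times q$ matrix $M_{\mu\nu}$ to each arc. Tensoring all spaces with $\F^q$ and using the maps $F_{\mu\nu}\otimes M_{\mu\nu}$ gives a new system, whose input-output map we denote by $H^M$.

Suppose that every block $B$ has an invertible $q\times q$ matrix $N_B$. Write $N_{\mu\nu}$ for the matrix of an arc and $N_\nu$ for that of the block $-v_\nu$. Solving for the signals in topological order gives
\begin{equation}\label{eq:kernel}
\dim\ker\sum_B B\otimes N_B=qs-\rk H^M,\qquad\text{where }M_{\mu\nu}=N_{\mu\nu}N_\nu^{-1}.
\end{equation}
The remaining matrices only change the bases of the inputs and outputs.

\begin{fact}[\cite{FR,DM}]\label{fact:nc}
Let the field be infinite, and let $d$ be at least the dimensions of the domain and codomain of $A$. Then generic $d\times d$ matrices $N_B$ satisfy $\dim\ker\sum_B B\otimes N_B=d\max_U\shr(U)$.
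\end{fact}

\subsection{The Linear Program}
We divide each edge $e$ into \emph{parts} $\nu=(e,\alpha_1,\alpha_2)$ with $\alpha_i\in\{0,1,2\}$. The class $\alpha_i$ says whether the part lies before, on, or after a cut for the interference from $s_i$ to $t_j$, where $j\ne i$. Accordingly, we forbid $\alpha_i=2$ on edges leaving $s_i$, and $\alpha_i=0$ on edges entering $t_j$.

The \emph{graph of parts} has an arc from $(e,\alpha_1,\alpha_2)$ to $(e',\alpha_1',\alpha_2')$ whenever $(e,e')$ is consecutive and neither coordinate jumps from $0$ to $2$.

A \emph{split} $z$ gives the parts capacities $z_\nu\ge0$, with total at most $c_e$ on each edge $e$. A code of block length $n$ \emph{obeys} $z$ if a basis of each $V_e$ can be distributed among the parts of $e$ so that
\begin{itemize}
\item part $\nu$ receives at most $nz_\nu$ vectors, and
\item the coefficient between two basis vectors is zero unless an arc joins their parts.
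\end{itemize}
Let $b_i(z)$ be the total capacity of the parts with $\alpha_i=1$. Every $s_i$--$t_j$ path of parts meets one of them, so a code that obeys $z$ has $b_i\le nb_i(z)$.

Next we attach a cut value to each of the eight ranks $r\in\{a_i,x_i,y_i,\theta_i\}$. Each of them arises in the following way from a space $E$ and subspaces $S_1,S_2,T_1,T_2\subseteq E$. Tensor the code with $E$, restrict the second tensor factor of the input at $s_i$ to $S_i$, and read the output at $t_j$ modulo $T_j$ in that factor.

For $a_i,x_i,y_i$ we take $E=\F$. For $\theta_2$ we take $E=\F^2$, with $S_1=T_1$, $S_2$ and $T_2$ three distinct lines. This multiplies $H_{11}$ by zero and the other three blocks by nonzero scalars, which can be scaled away. The case of $\theta_1$ is symmetric.

Define
\begin{equation}\label{eq:label}
r(z)=\min\sum_\nu z_\nu\,(\dim U_\nu^+-\dim U_\nu^-).
\end{equation}
Here the labels $U_\nu^-\subseteq U_\nu^+$ range over $0$, $E$ and, for $\theta_i$, the three lines. They must satisfy $U_\mu^-\subseteq U_\nu^+$ on every arc, $S_i\subseteq U_\nu^+$ on parts leaving $s_i$, and $U_\nu^-\subseteq T_j$ on parts entering $t_j$. When $E=\F$, this is an ordinary minimum cut in the graph of parts.

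Let $\LP(\N)$ be the set of nonnegative pairs that satisfy \eqref{eq:region} for some split $z$, with every rank replaced by its value at $z$. Each $r(z)$ is a minimum of finitely many linear functions and has a positive sign in \eqref{eq:region}, while each $b_i(z)$ is linear. Thus $\LP(\N)$ is defined by a linear program.

In the Z model one can set $\alpha_1=1$ throughout. The program then has three parts per edge and four maximum flow constraints.

\subsection{Code Construction}
The algorithm solves the program, rounds $z$ down, and draws all permitted coefficients independently and uniformly. It then precodes as in Fact~\ref{fact:channel}.

\begin{lemma}\label{lem:generic}
Let $r$ be one of the eight ranks.

(i) A code of block length $n$ that obeys $z$ has $r\le n\,r(z)$.

(ii) Let $n_0z$ be integral, and let $n=dn_0$ with $d\ge4n_0C$. A random code with $nz_\nu$ symbols in each part $\nu$ has $r=n\,r(z)$, with probability tending to one as $|\F|$ grows.
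\end{lemma}
\begin{proof}
For (i), tensor the labels in \eqref{eq:label} with the spaces of the parts and apply Lemma~\ref{lem:cuts}(i).

For (ii), work over the algebraic closure of $\F$. Replace each part $\nu$ by $n_0z_\nu$ nodes, and each arc by all arcs between the corresponding nodes. Put the space $E$ on every node and the identity on every arc. The input subspace is $S_i$ at nodes leaving $s_i$ and $0$ elsewhere. The output is read modulo $T_j$ at nodes entering $t_j$, and modulo $E$ elsewhere.

A $d\times d$ twist $M$ of this system specifies a code that obeys $z$, and this code has $r=\rk H^M$. By Fact~\ref{fact:nc}, equation \eqref{eq:kernel} and Lemma~\ref{lem:cuts}(ii), some twist has rank at least $d$ times the value of some subspace cut.

That value is at least $n_0r(z)$. To see this, give all copies of a part the labels of its cheapest copy. If a line other than the three designated ones occurs, replace it everywhere by $0$, or everywhere by $E$. Both replacements preserve all inclusions. Their average cost is the old cost, so one of them is no worse. After repeating this step, and labelling the empty parts by $U^-=0$ and $U^+=E$, we have a labelling as in \eqref{eq:label}.

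Some minor of order $n\,r(z)$ is therefore a nonzero polynomial in the coefficients. The Schwartz--Zippel lemma completes the proof.
\end{proof}

\begin{theorem}\label{thm:algorithm}
Every network satisfies $\LP(\N)\subseteq\Lin(\N)$, and linear optimization over $\LP(\N)$ takes polynomial time. Suppose that the edges have unit capacity. Given a rational $R\in\LP(\N)$ and $\epsilon>0$, a randomized algorithm finds a linear code with rates at least $R_i-\epsilon$, in time polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
Take a split for $R$ and round it down to multiples of $1/n_0$. This lowers each $r(z)$ by at most $18|\E|/n_0$ and does not raise $b_i(z)$. For $n_0\ge108|\E|/\epsilon$, every right side of \eqref{eq:region} drops by at most $\epsilon/2$. By Lemma~\ref{lem:generic} and Fact~\ref{fact:channel}, the random code conveys $\lfloor n\max(R_i-\epsilon/2,0)\rfloor$ symbols of message $i$. With unit capacities, the block length and the degrees of all relevant minors are polynomial, so a field of polynomial size suffices.

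To solve the program by the ellipsoid method, it suffices to find a minimizer in \eqref{eq:label}. The labels form a lattice with at most five elements. The objective is modular, and each constraint involves at most two labels and is closed under meet and join. Valued constraint problems that are submodular on a fixed finite lattice are solvable in polynomial time \cite{TZ}.
\end{proof}

\section{A Matching Converse for Linear Codes}\label{sec:converse}
\begin{theorem}\label{thm:converse}
For every network $\N$ and every $\epsilon>0$ there is a network $\N'$ with the following properties.
\begin{enumerate}
\item[(a)] $\mc_D(\N')\ge(1-\epsilon)\mc_D(\N)$ for every $D$.
\item[(b)] For every linear code on $\N'$, over any finite field and of any block length $n$, there is a split $z$ of $\N$ such that each right side of \eqref{eq:region}, evaluated for the code and divided by $n$, exceeds its value at $z$ by at most $\epsilon$.
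\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:same}
Fix numbers $k_D\ge0$, and consider all networks with $\mc_D\ge k_D$ for every $D$. A rate pair lies in $\Lin(\N)$ for all of these networks if and only if it lies in $\LP(\N)$ for all of them. In particular, the largest $\rho$ with $\rho\,\GNS(\N)\subseteq\Lin(\N)$ for all $\N$ is also the largest $\rho$ with $\rho\,\GNS(\N)\subseteq\LP(\N)$ for all $\N$.
\end{corollary}

The networks here have arbitrary rational capacities. The corollary therefore does not apply to results that rely on integrality, such as the one for $(1,1)$.

\subsection{Preliminary Lemmas}
Call a matrix \emph{unitriangular} if it is upper triangular with ones on the diagonal. An integer unitriangular matrix is invertible over every field.

\begin{lemma}\label{lem:wong}
For every acyclic graph and every integer $k\ge1$, there are $q$ and a twist $M$ by $q\times q$ integer unitriangular matrices with the following property. Every system on that graph, over any field, has a subspace cut of value at most
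\[
\rk H+\bigl(\rk H^M-q\rk H\bigr)+\frac2k\sum_\nu\dim V_\nu .
\]
\end{lemma}
\begin{proof}
The index set of the blocks depends only on the graph. Let $w=(B_1,\dots,B_j)$ be a word of blocks with $1\le j\le k$. On coordinates $0,\dots,j$, with matrix units $E_{t-1,t}$, put
\[
N_B^w=I+\sum_{t:B_t=B}E_{t-1,t}.
\]
Let $N_B=\bigoplus_wN_B^w$, let $q$ be its size, and define $M$ by \eqref{eq:kernel}.

Now fix a system. Put $K=\ker A$, and choose a linear map $A^+$ with $uA^+A=u$ for all $u\in\im A$. Let $C_w$ be the map on $K$ given by
\[
v\longmapsto vB_1A^+B_2\cdots A^+B_j\bmod\im A .
\]
The kernel of $\sum_BB\otimes N_B^w$ consists of the tuples $(v_0,\dots,v_j)$ with $v_0A=0$ and $v_tA=-v_{t-1}B_t$ for $t\ge1$. Such a tuple is determined by the vectors $v_0$ and $v_t+v_{t-1}B_tA^+$, all of which lie in $K$. These vectors must satisfy the linear condition $v_{j-1}B_j\in\im A$, whose dependence on $v_0$ is $\pm C_w$. So the kernel has dimension at most $(j+1)\dim K-\rk C_w$. Summing over $w$ and using \eqref{eq:kernel} gives
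\begin{equation}\label{eq:words}
\sum_w\rk C_w\le\rk H^M-q\rk H .
\end{equation}

Let $K'=\bigcap_w\ker C_w$. Define
\[
W_0=0,\qquad U_j=K'+W_jA^+,\qquad W_{j+1}=\sum_BU_jB .
\]
Then $W_j$ is the sum of the spaces $K'B_1A^+\cdots A^+B_i$ over words of length $i\le j$. Hence the $W_j$ increase, and $W_j\subseteq\im A$ for $j\le k$. For these $j$, the map $A$ sends $U_j$ onto $W_j$ and kills $K'$, so $\dim U_j\ge\dim K'+\dim W_j$.

The codomain of $A$ has dimension at most $2\sum_\nu\dim V_\nu$. Some $j<k$ therefore satisfies $\dim W_{j+1}-\dim W_j\le\frac2k\sum_\nu\dim V_\nu$. For this $j$,
\[
\shr(U_j)\ge s-\rk H-\sum_w\rk C_w-\frac2k\sum_\nu\dim V_\nu .
\]
Apply \eqref{eq:words} and Lemma~\ref{lem:cuts}(ii).
\end{proof}

Let $\Gamma_d$ be the group of integer block upper triangular matrices with $q\times q$ blocks of size $d\times d$ and identity diagonal blocks. The next lemma says that a set which is nearly invariant under random rank-one steps is nearly invariant under $M\otimes I_d$, with a constant that does not depend on $d$.

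\begin{lemma}\label{lem:poincare}
Let $q\ge2$, and fix finitely many $q\times q$ integer unitriangular matrices $M$. There is a constant $K_0$ such that the following holds for every $d$. There is a random element $r\in\Gamma_d$, with finite support and rational probabilities, such that $\rk(r-I)\le1$ over every field, and
\[
|\mathcal A\setminus\mathcal A(M\otimes I_d)|\le K_0\,\mathbb E\,|\mathcal Ar\setminus\mathcal A|
\]
for every finite $\mathcal A\subset\Gamma_d$ and each of the matrices $M$.
\end{lemma}
The proof is in Appendix~\ref{app:poincare}.

\subsection{The Proof}
\textbf{Parameters.} Let $\Pi$ be the set of consecutive pairs of $\N$. Apply Lemma~\ref{lem:wong} to the graph with nodes $\E$ and arcs $\Pi$, with $k\ge8C/\epsilon$. This gives $q$ and matrices $M_\pi$ for $\pi\in\Pi$. Lemma~\ref{lem:poincare} then gives $K_0$. Choose positive integers
\[
L\ge6K_0|\Pi|/\epsilon\qquad\text{and then}\qquad d\ge4|\Pi|L^2C/\epsilon .
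\]
Put $\gamma_\pi=M_\pi\otimes I_d$, and let $r$ be the random element for this $d$.

The group $\Gamma_d$ is nilpotent and hence amenable. So it has a finite nonempty subset $\Omega$ with $|\Omega r\setminus\Omega|\le|\Omega|/L$ for every value of $r$. We call the elements of $\Omega$ \emph{sheets}.

\medskip\noindent\textbf{The network $\N'$.} For each $e\in\E$ and $h\in\Omega$, create an edge $e_h$ of capacity $c_e/|\Omega|$. An endpoint of $e$ that is a terminal is kept. Any other endpoint becomes a new vertex, private to $e_h$ and lying in sheet $h$.

For each $\pi=(e,e')$, add vertices $(\pi,l,h)$ in sheet $h$, for $0\le l\le L$ and $h\in\Omega$. Add \emph{strong} edges, each of capacity $C$:
\[
\operatorname{head}(e_h)\to(\pi,0,h),\qquad
(\pi,l,h)\to(\pi,l+1,h),\qquad
(\pi,L,h)\to\operatorname{tail}(e'_{h\gamma_\pi}).
\]
For each value of $r$, also add \emph{weak} edges
\[
(\pi,l,h)\to(\pi,l+1,hr)\qquad\text{of capacity }LC\Pr(r)/|\Omega|.
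\]
Edges that would leave $\Omega$ are omitted. The network is acyclic, and its weak edges have total capacity at most $|\Pi|L^2C$.

\medskip\noindent\textbf{Proof of (a).} Let $\mathcal S$ be an edge set of $\N'$ that separates the pairs in $D$. We may assume that its capacity is less than $C$, so it contains no strong edge. Reachability below refers to $\N'$ with $\mathcal S$ deleted.

Fix $\pi=(e,e')$ and a source $s_i$. Let $\mathcal A_l$ be the set of sheets $h$ for which $(\pi,l,h)$ is reachable from $s_i$. These sets increase with $l$, so some $l<L$ has $|\mathcal A_{l+1}\setminus\mathcal A_l|\le|\Omega|/L$.

If $h\in\mathcal A_l$ and $hr\notin\mathcal A_l$, there are three possibilities: $hr\notin\Omega$, or $hr\in\mathcal A_{l+1}\setminus\mathcal A_l$, or the corresponding weak edge lies in $\mathcal S$. In expectation over $r$, each accounts for at most $|\Omega|/L$ sheets. Lemma~\ref{lem:poincare} gives
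\[
|\mathcal A_l\setminus\mathcal A_l\gamma_\pi|\le3K_0|\Omega|/L .
\]
Let $h$ be a sheet outside this exceptional set. If the head of $e_h$ is reachable from $s_i$, then $h\in\mathcal A_l$, and so $h\in\mathcal A_l\gamma_\pi\subseteq\mathcal A_L\gamma_\pi$. The tail of $e'_h$ is then reachable from $s_i$ as well.

Over all $\pi$ and both sources, at most $\epsilon|\Omega|$ sheets are exceptional. For any other sheet $h$, the set $\{e:e_h\in\mathcal S\}$ separates the pairs of $D$ in $\N$. Otherwise, applying the last implication along a surviving path would connect such a pair in $\N'$. Summing over these sheets proves (a).

\medskip\noindent\textbf{Proof of (b).} A code on $\N'$ induces a code on $\N$ with the same transfer matrices. Its spaces are $V_e=\bigoplus_hV_{e_h}$, and $F_{ee'}$ is the map computed by the subnetwork of $\pi=(e,e')$.

Fix $i\ne j$. View $H=H_{ij}$ as the input-output map of a system on $(\E,\Pi)$. Here $S_e=V_e$ on edges leaving $s_i$ and $S_e=0$ elsewhere, while $T_e=0$ on edges entering $t_j$ and $T_e=V_e$ elsewhere.

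Tensor the code on $\N'$ with $\F^{qd}$, and let every edge from sheet $h$ to sheet $h'$ multiply its signal by $I\otimes h^{-1}h'$. The edges $e_h$ multiply by the identity. Along a path these factors telescope to one that depends only on the first and last sheets. The new transfer matrix thus differs from $H\otimes I$ by invertible block diagonal factors, and it has rank $qd\rk H$.

On a weak edge the multiplier is $I\otimes r$. Replace it by the identity. Since the network is acyclic and $\rk(r-I)\le1$, this changes the transfer matrix by a matrix whose rank is at most the dimension of that edge in the original code. After all weak edges are treated, only the factors $\gamma_\pi$ remain, and the transfer matrix is $H^M\otimes I_d$. Therefore
\[
\rk H^M-q\rk H\le n|\Pi|L^2C/d\le\epsilon n/4 .
\]
Lemma~\ref{lem:wong} now gives a subspace cut $U_{e,i}^-\subseteq U_{e,i}^+$ of value at most $b_i+\epsilon n/2$.

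We do this for $i=1$ and $i=2$. Any two chains of subspaces have a common adapted basis, so choose such a basis in each $V_e$. Give a basis vector the class
\[
\alpha_i=0\text{ if it lies in }U_{e,i}^-,\qquad
\alpha_i=1\text{ if it lies in }U_{e,i}^+\setminus U_{e,i}^-,\qquad
\alpha_i=2\text{ otherwise.}
\]
The conditions on a subspace cut say exactly that the forbidden terminal classes do not occur and that no coefficient leads from class $0$ to class $2$.

Let $z_\nu$ be the number of basis vectors in part $\nu$, divided by $n$. The code obeys $z$, and $b_i(z)\le b_i/n+\epsilon/2$. By Lemma~\ref{lem:generic}(i), each of the other eight ranks is at most $n$ times its value at $z$. Every right side of \eqref{eq:region} has at most two negative terms, so (b) follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor:same}]
One direction is Theorem~\ref{thm:algorithm}. For the other, suppose that $R$ is linearly achievable on every network that satisfies the bounds, and let $\N$ be such a network. Take a rational $\epsilon\in(0,1)$. Dividing the capacities of $\N'$ by $1-\epsilon$ gives a network that also satisfies the bounds, so $(1-\epsilon)R\in\Lin(\N')$.

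By Fact~\ref{fact:channel}, property (b) and compactness of the set of splits, $(1-\epsilon)R$ satisfies \eqref{eq:region} up to an additive $\epsilon$ for some split of $\N$. Letting $\epsilon\to0$ and using compactness again gives $R\in\LP(\N)$.

For the last assertion, note that $R\in\GNS(\N)$ is a family of lower bounds on cuts. Apply the first assertion to the pair $\rho R$.
\end{proof}

\section{Achievable Fractions of the GNS Bound}\label{sec:fraction}
Let $\rho$ and $\rho_Z$ be the constants of Corollary~\ref{cor:same} in the general model and the Z model. Let $\operatorname{Grank}(\N)$ be the supremum of $(x_2+y_1-b_2)/n$ over all linear codes on $\N$.

\begin{theorem}\label{thm:fraction}
We have $11/18\le\rho\le1/\sqrt2$ and $2/3\le\rho_Z\le1/\sqrt2$. Moreover, every network satisfies
\[
g(\N)/\sqrt2\le\operatorname{Grank}(\N)\le g(\N),
\]
and $\sqrt2$ cannot be replaced by a smaller constant.
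\end{theorem}

\subsection{Proof Overview}
For the lower bounds it is enough to divide the capacity into two shares and to code randomly on each. By duality, the best division is described by lengths on the edges (Claim~\ref{cl:dual}). We pack weighted cuts into these lengths, first in the Z model (Claim~\ref{cl:z}) and then in general (Claim~\ref{cl:general}). The remaining statements follow by comparing the program with a three-commodity flow (Claim~\ref{cl:flow}).

\subsection{Proof of Theorem~\ref{thm:fraction}}
For a function $\phi$ on the vertices and an edge $e$, write $\Delta\phi$ for the positive part of $\phi(\operatorname{head}e)-\phi(\operatorname{tail}e)$.

A \emph{dual configuration} consists of numbers $\lambda_i,\mu_i,\kappa_i\ge0$ and four functions on the vertices. With $w_i=\lambda_i+\kappa_i+\mu_1+\mu_2$, the functions satisfy
\begin{align*}
&0\le X\le w_2,&&X(s_2)=0,&&X(t_2)=w_2,&&X(t_1)\ge\mu_1,&&X(s_1)\le\mu_1+\lambda_2,\\
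&0\le Y\le w_1,&&Y(s_1)=0,&&Y(t_1)=w_1,&&Y(t_2)\ge\mu_2,&&Y(s_2)\le\mu_2+\lambda_1,\\
&0\le P\le\lambda_1,&&P(s_1)=0,&&P(t_1)=\lambda_1,\\
&0\le Q\le\lambda_2,&&Q(s_2)=0,&&Q(t_2)=\lambda_2.
\end{align*}
The \emph{length} of an edge is $\ell_e=\max(\Delta X+\Delta P,\ \Delta Y+\Delta Q)$.

\begin{claim}\label{cl:dual}
A nonnegative pair $R$ lies in $\LP(\N)$ if $\sum_ec_e\ell_e\ge w_1R_1+w_2R_2$ for every dual configuration. In the Z model it suffices to consider $\mu_2=\kappa_1=\kappa_2=0$.
\end{claim}
\begin{proof}
Let $0\le u\le c$ be a capacity vector. For each $i$ and $j\ne i$, choose a minimum $s_i$--$t_j$ cut with respect to $u$. Give its edges $\alpha_i=1$. Give $\alpha_i=0$ to the other edges that $s_i$ can reach without crossing it, and $\alpha_i=2$ to the rest. Placing all of $u_e$ in the resulting part of $e$ gives a split in which no connection is forbidden.

For this split, $a_i,b_i,x_i,y_i$ are the ordinary minimum cuts of $u$. The inequalities
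\[
\theta_i\ge\max(b_1+b_2,\ x_i,\ y_i),\qquad x_i\ge b_i,\qquad y_j\ge b_i
\]
hold for the ranks of any code. For rational $u$ a random code attains all ten values, by Lemma~\ref{lem:generic} and \cite{KM}. The inequalities therefore hold for the values too, and by continuity for every $u$. It follows that the last five right sides of \eqref{eq:region} are at least
\[
\max(x_2,y_1),\quad\max(x_1,y_2),\quad\max(x_2,y_1),\quad\max(x_1+y_1,y_2),\quad\max(x_2+y_2,y_1).
\]

The right sides are concave and homogeneous in $z$, hence superadditive. Thus $R\in\LP(\N)$ if there is a decomposition $c=u'+u''$ whose minimum cuts satisfy
\begin{align*}
R_1&\le a_1'+a_1'',& R_1+R_2&\le x_2'+y_1'',& R_1&\le y_1'',\\
R_2&\le a_2'+a_2'',& R_1+R_2&\le y_2'+x_1'',& R_2&\le y_2'.
\end{align*}
Give row $i$ the multipliers $\lambda_i,\mu_i,\kappa_i$. In the Z model only the inequalities with multipliers $\lambda_1,\lambda_2,\mu_1$ are needed. By convex separation, it suffices that for all multipliers some decomposition makes the weighted sum of the right sides at least $w_1R_1+w_2R_2$.

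A minimum cut of $u$ equals $\min_\phi\sum_eu_e\Delta\phi$, where $\phi$ takes values in $[0,1]$, is $0$ on the relevant sources, and is $1$ on the relevant destinations. Let $X$ be the weighted sum of the functions for $a_2',x_2',y_2'$, and let $P$ be the weighted function for $a_1'$. Define $Y$ from $a_1'',x_1'',y_1''$, and $Q$ from $a_2''$, in the same way. These functions form a dual configuration.

The weighted sum is linear in $(u',u'')$ and convex in the functions, so the minimax theorem lets us choose the decomposition last. We then give each edge to the share in which it is worth more. Since $\Delta$ is subadditive, the total is at least $\sum_ec_e\ell_e$.
\end{proof}

Fix $R\in\GNS(\N)$ and a dual configuration. We shall choose a weighted family of cuts. The \emph{worth} of a cut is the lower bound on its capacity that $R\in\GNS(\N)$ provides, namely $R_1$, $R_2$ or $R_1+R_2$. The \emph{load} of an edge is the total weight of the cuts that contain it. If every load is at most $3\ell_e$, then $3\sum_ec_e\ell_e$ is at least the total weighted worth. We use two kinds of cuts.

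The \emph{level cuts} of a function $\phi$ are the sets of edges entering $\{\phi\ge\tau\}$, with weight $d\tau$. They put load $\Delta\phi$ on an edge.

For \emph{corner cuts}, let $\xi,\eta$ be functions with
\[
\xi(s_2)=\eta(s_1)=\eta(s_2)=0,\qquad\xi(t_1),\ \xi(t_2),\ \eta(t_1)\ge\mu_1 .
\]
For a corner $(\alpha,\beta)\in(0,\mu_1)^2$, put $V=\{\xi\ge\alpha\}$ and $U=\{\eta\ge\beta\}$. The first corner cut consists of the edges entering $V$ or $U\cap V$. The second consists of the edges entering $U$ or $U\cup V$. Each separates the pairs $11$, $22$ and $21$, so each is worth $R_1+R_2$. In the $(\xi,\eta)$ plane, both use the rays going down and right from the corner. Only the first uses the upward ray, and only the second uses the leftward ray.

In both models we include the level cuts of $P$ and $Q$. We also include those of $X$ in the \emph{band} $[\mu_1,\mu_1+\lambda_2]$, and those of $Y$ in the band $[\mu_2,\mu_2+\lambda_1]$. Together these are worth $2\lambda_1R_1+2\lambda_2R_2$.

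Apart from the cuts of $P$ and $Q$, each of our cuts consists of the edges along which some nondecreasing function of $(X,Y)$ increases. We say that the family has \emph{density} $(v,h)$ at a point if a small increasing step from that point crosses weight at most $v\,dX+h\,dY$. The densities will be piecewise constant, and we shall check that
\begin{equation}\label{eq:density}
v\le2,\qquad h\le2,\qquad v+h\le3 .
\end{equation}
Given \eqref{eq:density}, integrate along the segment from the tail of an edge to the coordinatewise maximum of its two endpoints. Segments that lie on a boundary between pieces are covered by continuity. The load is then at most
\[
\max(2\Delta X+\Delta Y,\ \Delta X+2\Delta Y)+\Delta P+\Delta Q\le3\ell_e .
\]

\begin{claim}\label{cl:z}
$\rho_Z\ge2/3$.
\end{claim}
\begin{proof}
Take $\xi=\min(X,\mu_1)$ and $\eta=\max(Y-\lambda_1,0)$. At each corner $(\alpha,\mu_1-\alpha)$, use both cuts with weight $d\alpha$. Outside the bands, the density is $(2,1)$ where $\xi+\eta<\mu_1$, and $(1,2)$ where $\xi+\eta>\mu_1$. A coordinate in its band has density $1$, and the other coordinate then has density at most $2$. So \eqref{eq:density} holds. The total worth is $2w_1R_1+2w_2R_2$, and Claim~\ref{cl:dual} applies to $\frac23R$.
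\end{proof}

\begin{claim}\label{cl:general}
$\rho\ge11/18$.
\end{claim}
\begin{proof}
Write $\mu=\mu_1$. Put $\xi=\min(X,\mu)$ and $\eta=\max(Y-\mu_2-\lambda_1,0)$, and define
\[
\bar\xi=\max\Bigl(\xi,\frac{\xi+2\eta}3\Bigr),\qquad
\bar\eta=\min\Bigl(\eta,\frac{\xi+2\eta}3\Bigr).
\]
Let $I_0,I_1,I_2$ be the three thirds of $[0,\mu]$, and let $I_3=[\mu,\infty)$. For the functions $\bar\xi,\bar\eta$, take the corners $(\alpha,2\mu/3-\alpha)$ with $\alpha\in I_1$, and $(\alpha,4\mu/3-\alpha)$ with $\alpha\in I_2$. Use both cuts at each corner, each with weight $d\alpha/2$. Their total weight is $2\mu/3$.

Let $\phi_1$ be the continuous function of $\bar\xi$ that has slopes $2,1,\frac12,0$ on $I_0,I_1,I_2,I_3$ and vanishes on $I_3$. Let $\psi_1$ be the continuous function of $\bar\eta$ that has slopes $\frac12,1,2,3$ on these intervals and vanishes at $0$. Then
\begin{align*}
\phi_1(t_1)=\phi_1(t_2)&=0,&\phi_1(s_2)&=-\tfrac76\mu_1,\\
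\psi_1(s_1)=\psi_1(s_2)&=0,&\psi_1(t_1)&=\tfrac76\mu_1+2\kappa_1 .
\end{align*}
Exchanging the two sessions, and $X$ with $Y$, gives a second family of corner cuts and functions $\phi_2,\psi_2$. We use both corner families, together with the level cuts of $\min(\phi_1,\phi_2)$ and of $\max(\psi_1,\psi_2)$.

These level cuts are worth $R_i$ for each session $i$ that they separate, because a level cut that separates both sessions separates all four pairs. The coefficient of $R_i$ in the total worth is therefore at least
\[
\bigl(\tfrac23+\tfrac76\bigr)(\mu_1+\mu_2)+2\kappa_i+2\lambda_i\ge\tfrac{11}6w_i .
\]
It remains to check \eqref{eq:density}. Call a coordinate \emph{low} or \emph{high} if it lies below or above its band.

\emph{One coordinate is low and the other is high.} By symmetry, let $X$ be low and $Y$ high. Then $\phi_2=\psi_2=0$, and the second corner family contributes nothing.

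Suppose first that $\eta<\xi$, so that $(\bar\xi,\bar\eta)=(\xi,\eta)$. For $\xi\in I_1\cup I_2$, the corner cuts add $1$ to $v$ below the corner with $\alpha=\xi$, and $\frac12$ above it. For $\eta\in I_0\cup I_1$, they add $1$ to $h$ to the right of the corner with $\beta=\eta$, and $\frac12$ to its left. Adding the slopes of $\phi_1$ and $\psi_1$ gives
\[
(v,h)=\begin{cases}
(2,1)&\text{if }\xi+\eta<2\mu/3,\\
(3/2,3/2)&\text{if }2\mu/3<\xi+\eta<4\mu/3,\\
(1,2)&\text{if }\xi+\eta>4\mu/3.
\end{cases}
\]
If $\eta>\xi$, everything depends only on $(\xi+2\eta)/3$. On $I_0,\dots,I_3$, the weight crossed per unit of this variable is $2+\frac12+\frac12$, $1+1+1$, $\frac12+2+\frac12$ and $0+3+0$. The three terms come from $\phi_1$, $\psi_1$ and the corner cuts. So $(v,h)=(1,2)$.

\emph{The remaining cases.} Here each corner family is evaluated on its side $\eta=0$ or its side $\xi=\mu$. Along $\eta=0$, the corner cuts have density $0,1,1$ on the three thirds, which becomes $2,2,\frac32$ when $\phi_1$ is added. Along $\xi=\mu$ they have density $1,1,0,0$ on $I_0,\dots,I_3$, which becomes $\frac32,2,2,2$ when $\psi_1$ is added.

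If both coordinates are low, then $\psi_1=\psi_2=0$, and $\min(\phi_1,\phi_2)$ depends on only one coordinate in each piece. If both are high, then $\phi_1=\phi_2=0$, and the same holds for $\max(\psi_1,\psi_2)$. A coordinate in its band has density $1$. In all these cases one density is at most $1$ and the other is at most $2$.

Thus \eqref{eq:density} holds, and Claim~\ref{cl:dual} applies to $\frac{11}{18}R$.
\end{proof}

Let $\Phi(\N)$ be the largest total value of a multicommodity flow for the pairs $11$, $22$ and $21$.

\begin{claim}\label{cl:flow}
We have $\operatorname{Grank}(\N)\ge\Phi(\N)$, and $x_2(z)+y_1(z)-b_2(z)\le\Phi(\N)$ for every split $z$.
\end{claim}
\begin{proof}
Routing a rational flow with values $f_{ij}$ gives the normalized ranks $x_2=f_{22}+f_{21}$, $y_1=f_{11}+f_{21}$ and $b_2=f_{21}$. This proves the first statement.

For the second, take maximum flows in the graph of parts from $s_2$ to $\{t_1,t_2\}$ and from $\{s_1,s_2\}$ to $t_1$. Stop each path of the first flow at its first part with $\alpha_2=1$. Start each path of the second flow at its last such part. Let $f_\nu,f_\nu'\le z_\nu$ be the amounts that stop and start at $\nu$.

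Away from these parts, the first flow now uses only class $0$ and the second only class $2$. The unshortened paths run from $s_2$ to $t_2$ and from $s_1$ to $t_1$. At each $\nu$, join $\min(f_\nu,f_\nu')\ge f_\nu+f_\nu'-z_\nu$ units into $s_2$--$t_1$ paths. The resulting flow has total value at least $x_2(z)+y_1(z)-b_2(z)$.
\end{proof}

\begin{fact}[\cite{BCKM}]\label{fact:bckm}
Consider a capacitated directed graph, possibly with cycles, and three distinct terminals $s,r,t$. Let $\mathrm{cut}$ be the least capacity of an edge set meeting all $s$--$r$, $r$--$t$ and $s$--$t$ paths. Let $\mathrm{flow}$ be the largest total flow on such paths. The supremum of $\mathrm{cut}/\mathrm{flow}$ is $\sqrt2$.
\end{fact}
The result is stated in \cite{BCKM} for node weights and the dual distance relaxation. Subdividing edges and splitting nodes shows that the two forms are equivalent.

Identify $s_1$ and $t_2$ into a vertex $r$, and take $s=s_2$ and $t=t_1$. Fact~\ref{fact:bckm} gives $\Phi\ge g/\sqrt2$, and hence $\operatorname{Grank}\ge g/\sqrt2$. The bound $\operatorname{Grank}\le g$ is proved in \cite{ZCM12}.

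For the remaining statements, take a graph on $m$ vertices with rational capacities whose ratio is close to $\sqrt2$. We make it acyclic using layers $0,\dots,L$. An edge $uv$ of capacity $c$ becomes edges $(u,l)\to(v,l+1)$ of capacity $c/L$. Add the following strong edges, each with capacity larger than the total capacity of the graph:
\[
(v,l)\to(v,l+1),\quad s_2\to(s,0),\quad s_1\to(s,0),\quad s_1\to(r,0),\quad(t,L)\to t_1,\quad(r,L)\to t_2 .
\]
Flows in this network project to the original graph, so $\Phi\le\mathrm{flow}$.

A minimum cut for $\{11,22,21\}$ has no strong edge. After it is deleted, the vertex sets reachable in layer $l$ from $s_1$ and from $s_2$ increase with $l$. So at all but $2m$ steps, neither set changes. At such a step the cut contains every edge leaving either set, and these edges meet all $s$--$r$, $r$--$t$ and $s$--$t$ paths. Hence $g\ge(1-2m/L)\,\mathrm{cut}$, and $\Phi/g$ can be made arbitrarily close to $1/\sqrt2$.

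In this network, a minimum $s_1$--$t_1$ cut also separates $s_2$ from $t_1$, so $\mc_{\{11\}}+\mc_{\{22\}}\ge g$. A strong path joins $s_1$ to $t_2$, so $\mc_{\{11,22,12\}}\ge g$. In both models, therefore, the GNS region contains a pair with sum $g$. By Claim~\ref{cl:flow}, every pair in $\LP$ has sum at most $\Phi$. Corollary~\ref{cor:same} gives $\rho,\rho_Z\le1/\sqrt2$.

Finally, Theorem~\ref{thm:converse} and Claim~\ref{cl:flow} turn this network into a network $\N'$ with $g(\N')\ge(1-\epsilon)g$ and $\operatorname{Grank}(\N')\le\Phi+\epsilon$. So the constant $\sqrt2$ is sharp. \qed

\section{Conclusion}
For two unicast sessions on acyclic networks with rational capacities, whatever cuts can guarantee to linear coding is achieved by choosing a subnetwork with a linear program, coding on it at random, and precoding at the sources. Carefully chosen cancellations inside the network can help on particular instances, but they do not improve any such guarantee.

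Two questions remain open. The first is the value of $\rho$ and $\rho_Z$, which by Corollary~\ref{cor:same} is now a question about one linear program. Our lower bounds use only a restricted family of splits, so they may well be improvable. The second is whether nonlinear codes can guarantee more, since the proof of Theorem~\ref{thm:converse} uses linearity in an essential way.

\appendix
\section{Proof of Lemma~\ref{lem:cuts}}\label{app:cuts}
(i) At each node, apply to the signal a linear map that sends $U_\nu^+$ into $U_\nu^-$ and differs from the identity in rank $\dim(U_\nu^+/U_\nu^-)$. Since the graph is acyclic, each insertion changes $H$ by a map of at most that rank. By induction in topological order, every modified signal lies in $U_\nu^-\subseteq T_\nu$. So the modified input-output map is zero.

(ii) Replace $U$ by the direct sum of its projections $U_\nu\subseteq V_\nu$ and $U_\nu'\subseteq S_\nu$. Each block reads one summand, so $\sum_BUB$ is unchanged and $\shr(U)$ does not decrease. Now $\sum_BUB$ is the direct sum of the spaces
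\[
W_\nu=U_\nu+U_\nu'+\sum_\mu U_\mu F_{\mu\nu}\qquad\text{and}\qquad(U_\nu+T_\nu)/T_\nu .
\]
The subspaces $U_\nu^+=W_\nu+S_\nu$ and $U_\nu^-=U_\nu\cap T_\nu$ form a subspace cut, and
\[
\dim(U_\nu^+/U_\nu^-)\le\dim W_\nu+\dim S_\nu-\dim U_\nu'-\dim U_\nu+\dim\bigl((U_\nu+T_\nu)/T_\nu\bigr).
\]
The right sides sum to $s-\shr(U)$. \qed

\section{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}
Let $u,v\in\{0,1\}^d$ and $t\in\{1,\dots,2d\}$ be independent and uniform. Let $J$ be the $d\times d$ matrix with entries $J_{ij}=tu_iv_j$. It has rank at most one over every field.

For $x\in\mathbb R/\mathbb Z$, put $\|x\|=|1-\exp(2\pi\sqrt{-1}\,x)|$. This function is even and subadditive. We first show that every $\omega\in(\mathbb R/\mathbb Z)^{d\times d}$ satisfies
\begin{equation}\label{eq:fourier}
\|\operatorname{tr}\omega\|^2\le256\,\mathbb E\,\|\langle\omega,J\rangle\|^2,
\qquad\text{where }\langle\omega,J\rangle=\sum_{i,j}\omega_{ij}J_{ij}.
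\end{equation}

Choose the diagonal entry $\omega_{ii}$ whose distance $x$ from the integers is largest. If $dx\le1/2$, then $\|d\omega_{ii}\|\ge\|\operatorname{tr}\omega\|$. Otherwise $m=\lfloor1/(2x)\rfloor$ lies in $\{1,\dots,d\}$ and has $1/4\le mx\le1/2$, so $\|m\omega_{ii}\|^2\ge2$. In either case some $m\in\{1,\dots,d\}$ satisfies
\[
\|\operatorname{tr}\omega\|^2\le2\|m\omega_{ii}\|^2 .
\]
Writing $m=(t'+m)-t'$ and averaging over $1\le t'\le d$ gives
\[
\|m\omega_{ii}\|^2\le8\,\mathbb E\|t\omega_{ii}\|^2 .
\]
Finally, $t\omega_{ii}$ is a signed sum of the four values of $\langle\omega,J\rangle$ obtained by flipping or not flipping each of the bits $u_i$ and $v_i$. These four values have the same distribution, so
\[
\mathbb E\|t\omega_{ii}\|^2\le16\,\mathbb E\|\langle\omega,J\rangle\|^2 .
\]
The three estimates give \eqref{eq:fourier}. Applying Parseval's identity to the indicator function of a finite set $\mathcal B\subset\mathbb Z^{d\times d}$, we obtain
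\begin{equation}\label{eq:abelian}
|(\mathcal B+I_d)\setminus\mathcal B|\le256\,\mathbb E\,|(\mathcal B+J)\setminus\mathcal B| .
\end{equation}

Now let $r=I+E_{ab}\otimes J$, where $(a,b)$ is uniform among the pairs with $1\le a<b\le q$ and is independent of $J$. For a finite set $\mathcal A\subset\Gamma_d$, put
\[
\delta(\gamma)=|\mathcal A\gamma\setminus\mathcal A|=|\mathcal A\setminus\mathcal A\gamma| .
\]
Then $\delta(\gamma^{-1})=\delta(\gamma)$ and $\delta(\gamma\gamma')\le\delta(\gamma)+\delta(\gamma')$.

For fixed $(a,b)$, the matrices $I+E_{ab}\otimes J'$ with $J'\in\mathbb Z^{d\times d}$ form a subgroup isomorphic to $\mathbb Z^{d\times d}$. Apply \eqref{eq:abelian} in each of its left cosets and sum. Since the pair $(a,b)$ has probability at least $1/q^2$, this gives
\[
\delta(I+E_{ab}\otimes I_d)\le256q^2\,\mathbb E\,\delta(r).
\]
Each of the finitely many matrices $M$ is a product of at most $m_0$ factors $(I+E_{ab})^{\pm1}$, for some $m_0$ that does not depend on $d$. So $K_0=256q^2m_0$ has the required property. \qed

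\end{document}
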